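\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,dsfont,natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\bv}{\mathbf{v}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathds{1}}
\newcommand{\av}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{A Square Law for Incomplete ROC-Optimizing Support Vector Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The ROC--SVM can be scaled up by training it on $B$ randomly sampled positive--negative pairs, and \citet{bae} take $B$ equal to the sample size $n$. However, the error bounds behind this choice deteriorate as the regularization weakens or the features grow. We ask what $B$ pairs guarantee for every set of $d$ features and every regularization parameter. Let $F$ be the optimal value of the full problem, and let $D$ be the number of sampled pairs per observation of the majority class. We prove that, as $d$ grows, the worst-case expected optimal value of the sampled problem is zero up to the sharp threshold $D=(\log d)/F$. It then rises along an explicit curve to $F^2$ and stays at $F^2$ throughout $\log d\ll D\ll d$. It reaches $F$ if and only if $D\gg d$. On the plateau, the sampled solution can be almost as poor as the zero function for the full objective, and no design that ignores the features improves on $F^2$. For full-rank kernels and comparable class sizes, the plateau extends from $n\log n$ to $n^2$ pairs.
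\end{abstract}

\section{Introduction}

When one class is rare, a classifier is usually assessed by the area under its receiver operating characteristic (ROC) curve. This area, the AUC, is the proportion of positive--negative pairs that the classifier orders correctly. Suppose that $n$ observations have feature vectors $\bv_1,\ldots,\bv_n\in\R^d$, and that the two classes have index sets $I_+$ and $I_-$ of sizes $n_+\le n_-$. The ROC--SVM of \citet{rako} charges a hinge loss to every pair and minimizes
\begin{align}\label{eq:full}
L(\bbeta)=U_n(\bbeta)+\frac\lambda2\|\bbeta\|^2,\qquad
U_n(\bbeta)=\frac1{n_+n_-}\sum_{i\in I_+}\sum_{j\in I_-}[1-\bbeta^\top(\bv_i-\bv_j)]_+ .
\end{align}
The features may be the predictors themselves, the Nystr\"om features of $d$ landmarks \citep{williams}, or the rows of a square root of the kernel matrix, in which case $d=n$.

To avoid summing over all pairs, \citet{bae} replace $U_n$ by an incomplete U-statistic \citep{blom} built from $B$ random pairs, and they set $B=n$. This rule is attractive because it involves neither $\lambda$ nor the kernel. Their error bound, however, depends on $\lambda$, on $K_{\max}=\max_i\|\bv_i\|$ and on the norms of the solutions. Since $\lambda$ is tuned over many orders of magnitude, it is natural to ask what a given number of pairs guarantees when all of these constants are removed.

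Existing results do not answer this question. The bounds of \citet{clem} for incomplete U-statistics, and their extension to survey designs by \citet{davy}, assume a bounded loss. Uniform stability \citep{bousquet} gives an error of order $K_{\max}^2/(\lambda B)$, which is vacuous for small $\lambda$. Guarantees for uniformly sampled coresets also depend on the regularization \citep{curtin,alishahi}. Coresets for the unregularized loss instead use importance sampling and a complexity parameter of the data \citep{munteanu,mai}. \citet{zhang} determines when the comparisons in a graph become separable, but for Gaussian features or Gaussian projections.

At first sight, no useful answer seems possible. Consider an average of $N$ hinge losses $[1-\beta s_k]_+$ in one dimension, with $s_1=-(N-1)$ and all other $s_k=1$. Its minimum is one, whereas any subsample that misses the first term has minimum zero. Uniform sampling therefore needs of order $N$ terms, which would mean $n_+n_-$ pairs in \eqref{eq:full}.

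In this article, we show that the pairwise structure leads to a different answer. Write $D=B/n_-$. Among all problems whose optimal value is at least $\phi\in(0,1)$, the smallest expected optimal value of the sampled problem converges, as $d\to\infty$ with $d=O(n_+)$, to
\[
\begin{cases}
0, & D\le(\log d)/\phi,\\
\phi^2, & \log d\ll D\ll d,\\
\phi, & D\gg d.
\end{cases}
\]
We also find the exact curve joining the first two regimes. Thus, of order $n_-d$ pairs are necessary and sufficient to reproduce the optimal value to a small fixed accuracy, while of order $n_-\log d$ pairs already secure its square.

Section~\ref{sec:setup} defines the worst-case value and compares the ROC--SVM with the class-balanced SVM. Section~\ref{sec:main} gives finite-sample bounds, shows that they are sharp, and derives the limit above. Section~\ref{sec:app} evaluates the resulting pair budgets, and Section~\ref{sec:conc} closes with open questions. All proofs are collected in the Appendix.

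\section{ROC-SVM on Sampled Pairs}\label{sec:setup}

\subsection{Full and Incomplete Optimal Values}

Throughout, the features and $\lambda\ge0$ are fixed before the pairs are drawn, and all probabilities refer to the draw. In particular, we condition on any Nystr\"om landmarks, so that only the error due to sampling pairs is at issue. Let $\mathcal D_B$ consist of $B$ independent uniform draws from $\Lambda=I_+\times I_-$. The incomplete ROC--SVM minimizes
\[
\tilde L(\bbeta)=\tilde U_B(\bbeta)+\frac\lambda2\|\bbeta\|^2,\qquad
\tilde U_B(\bbeta)=\frac1B\sum_{(i,j)\in\mathcal D_B}[1-\bbeta^\top(\bv_i-\bv_j)]_+ .
\]
Let $\hat\bbeta$ and $\tilde\bbeta$ minimize $L$ and $\tilde L$, respectively. Minimizers exist also for $\lambda=0$, when both problems are linear programs. The optimal values $F=L(\hat\bbeta)$ and $\tilde F=\tilde L(\tilde\bbeta)$ lie in $[0,1]$, because both objectives equal one at $\bbeta=\mathbf0$.

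A sampled optimal value is biased downward \citep{mak}. Here unbiasedness of $\tilde L(\hat\bbeta)$ and strong convexity give
\begin{align}\label{eq:bias}
F-\E\tilde F=\E\{\tilde L(\hat\bbeta)-\tilde L(\tilde\bbeta)\}\ge\frac\lambda2\,\E\|\tilde\bbeta-\hat\bbeta\|^2\ge0 .
\end{align}
The gap therefore measures how much the fit gains by adapting to the particular pairs drawn, and it controls the distance between the two solutions.

\begin{definition}{\bf (Worst-case value)}
For given $n_+,n_-,d,B$ and $\phi\in(0,1)$, let
\[
W(\phi)=\inf\bigl\{\E\tilde F:\ \bv_1,\ldots,\bv_n\in\R^d,\ \lambda\ge0,\ F\ge\phi\bigr\}.
\]
\end{definition}

Multiplying the features by $s$ and $\lambda$ by $s^2$ changes neither optimal value, and both values are continuous as $\lambda\downarrow0$. Hence $W(\phi)$ is unchanged if we fix $\lambda=1$, or if we instead require $K_{\max}\le1$.

\subsection{Comparison with the Balanced SVM}

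The ordinary SVM loss, with equal class weights and the best intercept, is
\[
G(\bbeta)=\min_{\tau\in\R}\Bigl\{\frac1{n_+}\sum_{i\in I_+}[1+\tau-\bbeta^\top\bv_i]_++\frac1{n_-}\sum_{j\in I_-}[\bbeta^\top\bv_j-\tau]_+\Bigr\}.
\]
Subadditivity of $[\,\cdot\,]_+$ gives $U_n\le G$. The reverse comparison holds with a constant that depends only on the optimal value.

\begin{proposition}\label{prop:svm}
For all features, all $\lambda\ge0$ and all $\bbeta$, we have $F\cdot G(\bbeta)\le2L(\bbeta)$.
\end{proposition}

This explains why the one-dimensional example of the Introduction has no pairwise counterpart. If $F$ is not small, any large pairwise loss can be charged to a single observation, and each observation occurs in at least $D$ sampled pairs on average.

\section{Scale-Free Approximation of the ROC-SVM}\label{sec:main}

\subsection{Approximation Error Bound}

Our first theorem bounds the sampling error in terms of $D=B/n_-$ and $d$, with no assumption on the features.

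\begin{theorem}\label{thm:bound}
There is an absolute constant $C$ such that, for all features in $\R^d$, all $\lambda\ge0$ and all $D\ge2$,
\begin{align}
\E\tilde F&\ge F^2-C\sqrt{\frac{\log(dD)}{D}},\label{eq:square}\\
\E\tilde F&\ge F-C\sqrt{\frac{d+\log D}{D}}.\label{eq:linear}
\end{align}
Moreover, let $\delta\in(0,1)$ and $\varepsilon=C\sqrt{\{d+\log(n/\delta)\}/D}$. If $\varepsilon\le F/2$, then with probability at least $1-\delta$,
\begin{align}\label{eq:uniform}
|\tilde L(\bbeta)-L(\bbeta)|\le\frac{\varepsilon}{F}\,L(\bbeta)\ \text{ for all }\bbeta\in\R^d,
\qquad\text{and}\qquad L(\tilde\bbeta)\le F+4\varepsilon .
\end{align}
\end{theorem}

Neither \eqref{eq:square} nor \eqref{eq:linear} contains $\log n$. For fixed $d$, a sufficiently large multiple of $n$ pairs therefore gives any prescribed accuracy, even though a fixed fraction of the observations may never be drawn. By \eqref{eq:bias}, the error term in \eqref{eq:linear} also bounds $\frac\lambda2\E\|\tilde\bbeta-\hat\bbeta\|^2$. The bound \eqref{eq:square} needs exponentially fewer pairs per observation than \eqref{eq:linear}, at the price of squaring the optimal value.

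\subsection{Sharpness of the Bound}

We next show that this price cannot be avoided. From now on, $\phi\in(0,1)$ is fixed, and limits are taken along sequences $(n_+,n_-,d,B)$ with
\begin{align}\label{eq:regime}
d\to\infty,\qquad d=O(n_+),\qquad n_+\le n_- .
\end{align}
The rank may grow arbitrarily slowly, and the classes may be arbitrarily imbalanced.

A \emph{blind design} is a random probability vector on $\Lambda$ with at most $B$ nonzero entries, whose distribution does not depend on the features. It defines $\tilde U_B$ as the corresponding weighted average. Uniform sampling, sampling without replacement and balanced designs are examples.

\begin{theorem}\label{thm:sharp}
Under \eqref{eq:regime}, each of the following holds for some sequence of problems with $\lambda>0$, $F\ge\phi$ and $F\to\phi$.
\begin{enumerate}
\item[(a)] If $D=o(d)$, then for any given sequence of blind designs, $\limsup\E\tilde F\le\phi^2$.
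\item[(b)] If $D\to\infty$, then under uniform sampling $F-\E\tilde F\ge c_0\min\{1,\sqrt{d/D}\}$ eventually. Here $c_0>0$ depends only on $\phi$ and the bound on $d/n_+$.
\item[(c)] If $D\to\infty$, $D=o(d)$ and $\eta>0$ is given, then under uniform sampling $\Prob\{U_n(\tilde\bbeta)\ge1-\eta\}\to1$.
\end{enumerate}
\end{theorem}

Part (b) shows that the rate in \eqref{eq:linear} is optimal whenever $\log D\le d$. Part (c) shows that the failure extends to the solution: for the full objective, $\tilde\bbeta$ can be almost as poor as $\bbeta=\mathbf0$, however small $\phi$ is.

The examples share one mechanism. The loss $\phi$ can be concentrated on a single negative observation by giving it a very high score. The sample compares this observation with only about $D$ positives. When $d\gg D$, the features can lift these few positives to the same score almost for free, except for those in a fixed set containing a proportion $\phi$ of the class. The sample therefore records only a proportion $\phi$ of the loss $\phi$.

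\subsection{Exact Worst-Case Value}

For $0\le\ell\le\phi$, let $\Psi(\ell,\phi)=\ell\log(\ell/\phi)-\ell+\phi$ be the Poisson rate function. It decreases from $\phi$ to $0$ as $\ell$ increases. Set $\ell_c(\phi)=0$ if $c\phi\le1$, and otherwise let $\ell_c(\phi)$ be the unique solution of $c\,\Psi(\ell,\phi)=1$ in $(0,\phi)$. Our main result is the following.

\begin{theorem}\label{thm:phase}
Under \eqref{eq:regime}, the worst-case value satisfies the following.
\begin{enumerate}
\item[(a)] If $D/\log d\to c\in[0,\infty)$, then $W(\phi)\to\phi\,\ell_c(\phi)$.
\item[(b)] If $D/\log d\to\infty$ and $D/d\to0$, then $W(\phi)\to\phi^2$.
\item[(c)] $W(\phi)\to\phi$ if and only if $D/d\to\infty$.
\end{enumerate}
\end{theorem}

We add three remarks. First, $B=n$ gives $D\le2$ and falls under (a) with $c=0$. This rule thus retains none of the optimal value in the worst case. For $\lambda=0$, the proof also locates the threshold for spurious separation. If $c\phi<1$, there are problems with $F\ge\phi$ for which all sampled pairs can be ordered correctly with probability tending to one. If $c\phi>1$, this probability tends to zero uniformly over such problems.

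Second, taking $d=n$ covers all kernel matrices. If the class sizes are comparable, the worst-case value tends to $\phi^2$ whenever $n\log n\ll B\ll n^2$. For example, $n^{1.99}$ pairs give the same limiting guarantee as $n^{1.01}$ pairs.

Third, these results concern the approximation of the ROC--SVM and do not imply that the sampled fit ranks badly. The hinge loss dominates the zero--one loss, so the VC inequality shows that the expected training AUC of $\tilde\bbeta$ is at least $1-F-O(\sqrt{d/B})$. The usual guarantee $1-F$ on the AUC is therefore inherited long before the optimization problem is reproduced.

\section{Application}\label{sec:app}

The limit in Theorem~\ref{thm:phase}(a) equals $\phi^2r$, where $r(1-\log r)=1-1/(c\phi)$ for $c\phi>1$. For $c\phi=2,4,10$ and $100$, this gives $r\approx0.19$, $0.38$, $0.59$ and $0.86$. The plateau is thus approached slowly.

Table~\ref{tab:budget} evaluates the two scales $n_-\log d$ and $n_-d$ for the three data sets of \citet{bae}, who use $d=300$ landmarks. The entries are computed from their reported class proportions and omit constant factors. They describe worst-case requirements at these sizes and are not experimental results.

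\begin{table}[ht]
\centering
\caption{Orders of magnitude of the pair budgets for $d=300$.\label{tab:budget}}
\begin{tabular}{lrcccc}
\toprule
\textbf{Dataset} & \multicolumn{1}{c}{$n$} & $D$ at $B=n$ & $n_-\log d$ & $n_-d$ & $n_+n_-$\\
\midrule
Skin Segmentation & 100{,}000 & 1.26 & $4.5\times10^5$ & $2.4\times10^7$ & $1.6\times10^9$\\
Bank Marketing & 41{,}188 & 1.13 & $2.1\times10^5$ & $1.1\times10^7$ & $1.7\times10^8$\\
Accelerometer & 31{,}991 & 1.02 & $1.8\times10^5$ & $9.4\times10^6$ & $1.8\times10^7$\\
\bottomrule
\end{tabular}
\end{table}

The budget $n_-d$ is a fraction $d/n_+$ of all pairs, which is about $1.4\%$, $6.4\%$ and $52\%$ in the three cases. The low-rank approximation therefore has a second role besides saving memory: it is what makes a scale-free reduction of the pairs possible. This benefit disappears once the minority class is no larger than the number of landmarks.

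\section{Concluding Remarks}\label{sec:conc}

We determined what sampled pairs preserve of the ROC--SVM when nothing is assumed about the regularization or the scale of the features. The answer depends on the number of pairs per majority-class observation. There are two transitions, at orders $\log d$ and $d$, and between them the optimal value is squared in the worst case.

Several questions remain. When $D/d$ tends to a positive constant, we know that $W(\phi)$ is asymptotically at least $\phi^2$ and bounded away from $\phi$, but we do not know its limit. Our extremal examples combine weak regularization with observations of very high leverage, and a bound in terms of leverage would be closer to typical data. Finally, the obstruction is specific to blind designs. The full loss can be evaluated by sorting \citep{joachims}, and it would be useful to know how cheaply a design that inspects the features can avoid the plateau.

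\begin{thebibliography}{99}

\bibitem[Bae and Shin(2025)]{bae}
G.~Bae and S.~J. Shin. Scaling up ROC-optimizing support vector machines. arXiv:2511.04979, 2025.

\bibitem[Rakotomamonjy(2004)]{rako}
A.~Rakotomamonjy. Optimizing area under ROC curve with SVMs. In \emph{ROC Analysis in Artificial Intelligence}, 71--80, 2004.

\bibitem[Williams and Seeger(2000)]{williams}
C.~Williams and M.~Seeger. Using the Nystr\"om method to speed up kernel machines. In \emph{Advances in Neural Information Processing Systems 13}, 2000.

\bibitem[Blom(1976)]{blom}
G.~Blom. Some properties of incomplete U-statistics. \emph{Biometrika}, 63:573--580, 1976.

\bibitem[Cl\'emen\c{c}on et~al.(2016)]{clem}
S.~Cl\'emen\c{c}on, I.~Colin, and A.~Bellet. Scaling-up empirical risk minimization: optimization of incomplete U-statistics. \emph{Journal of Machine Learning Research}, 17(76):1--36, 2016.

\bibitem[Davy et~al.(2026)]{davy}
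L.~Davy, S.~Cl\'emen\c{c}on, and C.~Laclau. Doing well with less! On sampling techniques for empirical pairwise loss estimation/minimization. arXiv:2606.02345, 2026.

\bibitem[Bousquet and Elisseeff(2002)]{bousquet}
O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{Journal of Machine Learning Research}, 2:499--526, 2002.

\bibitem[Curtin et~al.(2019)]{curtin}
R.~R. Curtin, S.~Im, B.~Moseley, K.~Pruhs, and A.~Samadian. On coresets for regularized loss minimization. arXiv:1905.10845, 2019.

\bibitem[Alishahi et~al.(2026)]{alishahi}
M.~Alishahi, A.~Munteanu, S.~Omlor, and J.~M. Phillips. Optimal dimension-free sampling for regularized classification. arXiv:2605.23726, 2026.

\bibitem[Munteanu et~al.(2018)]{munteanu}
A.~Munteanu, C.~Schwiegelshohn, C.~Sohler, and D.~P. Woodruff. On coresets for logistic regression. In \emph{Advances in Neural Information Processing Systems 31}, 2018.

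\bibitem[Mai et~al.(2021)]{mai}
T.~Mai, A.~B. Rao, and C.~Musco. Coresets for classification -- simplified and strengthened. arXiv:2106.04254, 2021.

\bibitem[Zhang(2026)]{zhang}
Y.~Zhang. Interpolation and separability thresholds of Bradley--Terry regression on comparison graphs. arXiv:2612.03258, 2026.

\bibitem[Mak et~al.(1999)]{mak}
W.-K. Mak, D.~P. Morton, and R.~K. Wood. Monte Carlo bounding techniques for determining solution quality in stochastic programs. \emph{Operations Research Letters}, 24:47--56, 1999.

\bibitem[Joachims(2006)]{joachims}
T.~Joachims. Training linear SVMs in linear time. In \emph{Proceedings of KDD}, 217--226, 2006.

\bibitem[Dasgupta et~al.(2009)]{dasgupta}
A.~Dasgupta, P.~Drineas, B.~Harb, R.~Kumar, and M.~W. Mahoney. Sampling algorithms and coresets for $\ell_p$ regression. \emph{SIAM Journal on Computing}, 38:2060--2078, 2009.

\bibitem[Boucheron et~al.(2005)]{bbl}
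S.~Boucheron, O.~Bousquet, and G.~Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM: Probability and Statistics}, 9:323--375, 2005.

\bibitem[Joag-Dev and Proschan(1983)]{joag}
K.~Joag-Dev and F.~Proschan. Negative association of random variables with applications. \emph{Annals of Statistics}, 11:286--295, 1983.

\end{thebibliography}

\section*{Appendix}

We first fix notation. Write $\av{y}=(n_+n_-)^{-1}\sum_\Lambda y_{ij}$ for the mean of an array, and set
\[
R(\bbeta)=\tfrac\lambda2\|\bbeta\|^2,\qquad z_{ij}=1-\bbeta^\top(\bv_i-\bv_j),\qquad z^\pm_{ij}=[\pm z_{ij}]_+ .
\]
For $S\subseteq I_+$ and $T\subseteq I_-$, let $a(S)=|S|/n_+$ and $b(T)=|T|/n_-$, and let $Q(S,T)$ be the proportion of the $B$ draws that fall in $S\times T$.

Put $g_i=\bbeta^\top\bv_i-1$ for $i\in I_+$ and $g_j=\bbeta^\top\bv_j$ for $j\in I_-$, so that $z_{ij}=g_j-g_i$. With the level sets $S_t=\{i\in I_+:g_i<t\}$ and $T_t=\{j\in I_-:g_j\ge t\}$, we have
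\begin{align}\label{eq:level}
z^+_{ij}=\int_\R\one\{i\in S_t,\ j\in T_t\}\,dt,\qquad
z^-_{ij}=\int_\R\one\{i\notin S_t,\ j\notin T_t\}\,dt .
\end{align}
In particular, $U_n=\int a(S_t)b(T_t)\,dt$ and $\tilde U_B=\int Q(S_t,T_t)\,dt$. This is the usual level-set formula for the Lov\'asz extension of a directed cut function.

\subsection*{A.1 Proof of Proposition~\ref{prop:svm}}

We prove a version that allows observations to be deleted. For $\Lambda'=I_+'\times I_-'\subseteq\Lambda$, define
\[
U'=\av{\one_{\Lambda'}z^+},\qquad L'=U'+R,\qquad F'=\min L',\qquad
G'=\int\min\{a(S_t\cap I'_+),\,b(T_t\cap I'_-)\}\,dt .
\]

\begin{lemma}\label{lem:dual}
There is an array $\alpha\in[0,1]^\Lambda$, vanishing outside $\Lambda'$, such that $m:=\av\alpha\ge F'$ and
\begin{align}\label{eq:dual}
\theta\av{\alpha z}+R(\bbeta)\ge\theta F'\qquad\text{for all }\bbeta\in\R^d,\ \theta\in[0,1].
\end{align}
Moreover, $F'G'(\bbeta)\le2L'(\bbeta)$ for all $\bbeta$.
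\end{lemma}

\begin{proof}
Let $\bbeta'$ minimize $L'$. The optimality condition provides subgradients $\alpha_{ij}\in[0,1]$ of $[\,\cdot\,]_+$ at $z_{ij}(\bbeta')$ for $(i,j)\in\Lambda'$ which, extended by zero, satisfy $\lambda\bbeta'=\av{\alpha_{ij}(\bv_i-\bv_j)}$. Hence $\bbeta'$ also minimizes the convex function $\av{\alpha z}+R$, whose value there is $F'$. Evaluating this function at $\mathbf0$ gives $m\ge F'$. Multiplying it by $\theta$ and adding $(1-\theta)R\ge0$ gives \eqref{eq:dual}.

For the last claim we may assume $F'>0$. The normalized marginals of $\alpha$,
\begin{align}\label{eq:marg}
\mu_i=\frac{\sum_j\alpha_{ij}}{mn_+n_-}\le\frac1{mn_+},\qquad
\nu_j=\frac{\sum_i\alpha_{ij}}{mn_+n_-}\le\frac1{mn_-},
\end{align}
are probability vectors on $I'_+$ and $I'_-$. With $\tau_+=\sum_i\mu_ig_i$ and $\tau_-=\sum_j\nu_jg_j$, we have
\begin{align}\label{eq:product}
\av{\alpha z}=m(\tau_--\tau_+)=m\sum_\Lambda\mu_i\nu_jz_{ij}.
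\end{align}
Jensen's inequality and \eqref{eq:marg} give
\[
\int_{-\infty}^{\tau_-}a(S_t\cap I_+')\,dt=\frac1{n_+}\sum_{i\in I_+'}[\tau_--g_i]_+
\le\frac1{n_+}\sum_{(i,j)\in\Lambda'}\nu_jz_{ij}^+\le\frac{U'}m .
\]
Likewise, $\int_{\tau_+}^\infty b(T_t\cap I_-')\,dt\le U'/m$. The part of $\R$ not covered by these two ranges has length $[\tau_+-\tau_-]_+$, which is at most $R/m$ by \eqref{eq:dual} and \eqref{eq:product}. Therefore $F'G'\le mG'\le2U'+R\le2L'$.
\end{proof}

Now take $\Lambda'=\Lambda$. The expression minimized in the definition of $G$ equals $\int_{-\infty}^\tau a(S_t)\,dt+\int_\tau^\infty b(T_t)\,dt$. Since $a(S_t)$ is nondecreasing and $b(T_t)$ is nonincreasing, it is smallest where they cross. Thus $G=G'$, and the proposition follows. \qed

\subsection*{A.2 Proof of Theorem~\ref{thm:bound}}

Some observations will have unrepresentative sampled partners. The next lemma allows us to discard them at a cost governed by $d$ rather than $n$. Its proof uses the Auerbach basis argument familiar from sampling for $\ell_1$ regression \citep{dasgupta}.

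\begin{lemma}\label{lem:delete}
Let $p\in[0,\infty)^\Lambda$ be nonrandom. Suppose that each observation is bad with probability at most $q$, with arbitrary dependence, and let $\Lambda'$ be the set of pairs of good observations. There is a random variable $\sigma\ge0$ with $\E\sigma\le4dq$ such that, for all $\bbeta$,
\[
\sum_{\Lambda'}p_{ij}z^+_{ij}\ge(1-\sigma)\sum_\Lambda p_{ij}z_{ij}^+-\sigma\sum_\Lambda p_{ij}z^-_{ij}.
\]
\end{lemma}

\begin{proof}
As $\bbeta$ varies, the arrays $(p_{ij}z_{ij})$ lie in a subspace of $\ell_1(\Lambda)$ of dimension at most $d+1$. By Auerbach's lemma, this subspace has a basis of unit vectors $y^k$ whose coordinate functionals have norm one. Put $s_{ij}=\sum_k|y^k_{ij}|$. Then $\sum_\Lambda s_{ij}\le d+1$ and $p_{ij}|z_{ij}|\le s_{ij}\sum_\Lambda p|z|$. For $\sigma=\sum_{\Lambda\setminus\Lambda'}s_{ij}$, we obtain $\E\sigma\le2q(d+1)\le4dq$ and $\sum_{\Lambda\setminus\Lambda'}pz^+\le\sigma\sum_\Lambda p(z^++z^-)$.
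\end{proof}

We also need an expansion property of the sampled pairs, which follows from a standard union bound. Set $\gamma=\sqrt{(\log D)/D}$.

\begin{lemma}\label{lem:graph}
There is an absolute constant $D_0$ such that, for $D\ge D_0$, with probability at least $1-1/D$, all $S\subseteq I_+$ and $T\subseteq I_-$ satisfy
\begin{align}\label{eq:graph}
a(S)b(T)-\gamma\le Q(S,T)\le8a(S)b(T)+\gamma\{a(S)+b(T)\}.
\end{align}
\end{lemma}

\begin{proof}
By Hoeffding's inequality, the lower bound fails for a given $(S,T)$ with probability at most $e^{-2B\gamma^2}=D^{-2n_-}$. There are at most $4^{n_-}$ choices of $(S,T)$, so the total failure probability is at most $4/D^2$.

For the upper bound, fix nonempty $S,T$ and write $a=a(S)$, $b=b(T)$, $x=\min(a,b)$ and $M=n_-(a+b)\ge|S|+|T|$. Let $k=B\{8ab+\gamma(a+b)\}\ge\gamma DM$. The binomial variable $BQ(S,T)$ exceeds $k$ with probability at most $(eBab/k)^k$. The base is at most $\min(e^{-1},ex/\gamma)$, and $\gamma D\ge1$, so this probability is at most
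\[
\bigl\{(ex/\gamma)\,e^{1-\gamma D}\bigr\}^M .
\]
There are at most $(e/a)^{|S|}(e/b)^{|T|}\le(e/x)^M$ pairs of sets of these sizes. Together they contribute at most $\rho^M$, where $\rho=e^{3-\gamma D}/\gamma\le1/D$ for large $D$. Summing over $|S|,|T|\ge1$ gives at most $(D-1)^{-2}$, and $4/D^2+(D-1)^{-2}\le1/D$ for large $D$.
\end{proof}

The following lemma is the core of the square law. By \eqref{eq:product}, the multipliers $\alpha$ can be replaced by the product of their marginals, and we show that a multiple of this product survives sampling.

\begin{lemma}\label{lem:square}
Suppose that $D\ge D_0$, $\ell<F$, $0<\theta\le\ell-\gamma$ and $\theta^2(1-\theta/F)\ge1024\gamma$. There is a random variable $\sigma\ge0$ with $\E\sigma\le4de^{-D\Psi(\ell,F)}$ such that $\tilde F\ge\theta F(1-4\sigma)$ on the event \eqref{eq:graph}. Consequently,
\[
\E\tilde F\ge\theta F\bigl\{1-D^{-1}-16d\,e^{-D\Psi(\ell,F)}\bigr\}.
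\]
\end{lemma}

\begin{proof}
Take $\alpha,m,\mu,\nu$ from Lemma~\ref{lem:dual} and \eqref{eq:marg} with $\Lambda'=\Lambda$. The vectors $u=mn_+\mu$ and $w=mn_-\nu$ have entries in $[0,1]$ and mean $m$. We extend $Q$ bilinearly from indicators to vectors. The upper bound in \eqref{eq:graph} then holds for any two vectors with entries in $[0,1]$, with $a$ and $b$ replaced by their means. To see this, round the entries independently to $0$ or $1$ and take expectations.

Call $i\in I_+$ good if $n_+Q(\{i\},w)\ge\ell$, and call $j\in I_-$ good if $n_-Q(u,\{j\})\ge\ell$. The variable $BQ(\{i\},w)$ is a sum of independent $[0,1]$-valued variables, and its mean is $Bm/n_+$. By Chernoff's bound, $i$ is bad with probability at most
\[
\exp\{-(B/n_+)\Psi(\ell,m)\}\le q:=e^{-D\Psi(\ell,F)},
\]
where we used $m\ge F>\ell$. The same bound holds for $j$.

For given $S,T$, let $S',T'$ be their good parts, and put $x=\mu(S)$, $y=\nu(T)$, $x'=\mu(S')$ and $y'=\nu(T')$. We claim that, on the event \eqref{eq:graph},
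\begin{align}\label{eq:cut}
Q(S,T)\ge m\theta\bigl\{x'y'-\tfrac12(1-x)(1-y)\bigr\}.
\end{align}
Let $\xi=\theta/(32m)\le1/32$. If $x\le\xi$, then
\begin{align*}
Q(S,T)&\ge Q(u\one_{S'},w)-Q(u\one_{S'},w\one_{T^c})\\
&\ge m\ell x'-8m^2x'(1-y)-\gamma m(x'+1-y)\\
&=m\bigl\{(\ell-\gamma)x'-(8mx'+\gamma)(1-y)\bigr\}.
\end{align*}
Here $\ell-\gamma\ge\theta$ and $8mx'+\gamma\le\theta/4+\theta/1024\le\theta(1-x)/2$, which gives \eqref{eq:cut}. The case $y\le\xi$ is symmetric. If $x,y>\xi$, we use $a(S)\ge mx$ and $b(T)\ge my$, which follow from \eqref{eq:marg}, to obtain
\[
Q(S,T)\ge m^2xy-\gamma\ge m\theta xy+m(m-\theta)\xi^2-\gamma\ge m\theta xy .
\]
The last step holds because $m(m-\theta)\xi^2=\theta^2(1-\theta/m)/1024\ge\gamma$. This proves the claim.

Integrate \eqref{eq:cut} over the level sets using \eqref{eq:level}, and apply Lemma~\ref{lem:delete} with $p_{ij}=\mu_i\nu_j$. For every $\bbeta$, this yields
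\[
\tilde U_B\ge m\theta\Bigl\{\sum_{\Lambda'}pz^+-\frac12\sum_\Lambda pz^-\Bigr\}
\ge m\theta\Bigl\{(1-\sigma)\sum_\Lambda pz^+-\Bigl(\frac12+\sigma\Bigr)\sum_\Lambda pz^-\Bigr\}.
\]
If $\sigma\le1/4$, then $\frac12+\sigma\le1-\sigma$, so $\tilde U_B\ge\theta(1-\sigma)\av{\alpha z}$ by \eqref{eq:product}. Now \eqref{eq:dual} gives $\tilde F\ge\theta(1-\sigma)F$. If $\sigma>1/4$, the asserted bound is trivial. Taking expectations and using Lemma~\ref{lem:graph} completes the proof.
\end{proof}

\paragraph{Proof of \eqref{eq:square}.}
Let $\eta=\sqrt{\log(dD)/D}\ge\gamma$. By enlarging $C$, we may assume that $D\ge D_0$ and $F^2\ge8192\eta$. Choose $\ell=F-2\eta$ and $\theta=F-4096\eta/F\ge F/2$. Then $\theta\le\ell-\gamma$ and $\theta^2(1-\theta/F)\ge1024\eta$. Also $\Psi(\ell,F)\ge(F-\ell)^2/(2F)\ge2\eta^2$. Lemma~\ref{lem:square} gives
\[
\E\tilde F\ge F^2-4096\eta-D^{-1}-16d\,(dD)^{-2},
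\]
which implies \eqref{eq:square}.

\paragraph{Proof of \eqref{eq:linear}.}
We use the VC inequality in the following form \citep[Section~3]{bbl}. For a class of sets of VC dimension at most $V$, where $V\ge1$, and for $k$ independent draws from one distribution, with probability at least $1-e^{-x}$ all empirical frequencies are within $C_0\sqrt{(V+x)/k}$ of their probabilities. The constant $C_0$ is absolute. As $\bbeta$ and $t$ vary, the sets $S_t$ and $T_t$ are cut out by halfspaces of $\R^d$, so we may take $V=d+1$.

Let $0<x\le D/3$ and $i\in I_+$. The number $Y_i$ of draws containing $i$ is binomial with mean $D_+=B/n_+\ge D$. By Chernoff's bound, $|Y_i/D_+-1|\le\sqrt{3x/D}\le1$ with probability at least $1-2e^{-x}$. Given $Y_i$, the partners of $i$ are independent and uniform on $I_-$. Hence, with probability at least $1-3e^{-x}$,
\[
\sup_{\bbeta,t}|n_+Q(\{i\},T_t)-b(T_t)|
\le\frac{C_0\sqrt{Y_i(d+1+x)}}{D_+}+\Bigl|\frac{Y_i}{D_+}-1\Bigr|
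\le\varepsilon_0:=C_1\sqrt{\frac{d+x}D},
\]
where $C_1$ is absolute. We now call $i$ good if this supremum is at most $\varepsilon_0$. Good observations in $I_-$ are defined symmetrically and obey the same probability bound. Let $I'_\pm$ be the sets of good observations, and define $U',L',F',G'$ as in A.1.

Write $a'=a(S_t\cap I'_+)$ and $b'=b(T_t\cap I'_-)$. Summing over the good members of $S_t$ gives $Q(S_t,T_t)\ge a'\{b(T_t)-\varepsilon_0\}\ge a'b'-\varepsilon_0a'$. Summing over those of $T_t$ gives $Q(S_t,T_t)\ge a'b'-\varepsilon_0b'$. Integrating the better of the two bounds, we get $\tilde L\ge L'-\varepsilon_0G'$. If $F'>2\varepsilon_0$, Lemma~\ref{lem:dual} then gives $\tilde L\ge(1-2\varepsilon_0/F')L'$. Therefore, in all cases,
\[
\tilde F\ge F'-2\varepsilon_0 .
\]

It remains to compare $F'$ with $F$. Take $\alpha$ from Lemma~\ref{lem:dual} for the full problem, and apply Lemma~\ref{lem:delete} with $p=\alpha/(n_+n_-)$ and $q=3e^{-x}$. If $\sigma\le1/2$, then $U'\ge\av{\one_{\Lambda'}\alpha z^+}\ge(1-\sigma)\av{\alpha z}$, and \eqref{eq:dual} gives $F'\ge(1-\sigma)F$. Thus $F'\ge F-2\sigma$ always, and
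\[
\E\tilde F\ge F-2\varepsilon_0-24de^{-x}.
\]
Taking $x=\log(dD)\le d+\log D$ proves \eqref{eq:linear}. If this $x$ exceeds $D/3$, then \eqref{eq:linear} is trivial for $C\ge\sqrt3$.

\paragraph{Proof of \eqref{eq:uniform}.}
Take $x=\log(3n/\delta)$. For $C$ large enough, $2\varepsilon_0\le\varepsilon$, and the assumption $\varepsilon\le F/2\le1/2$ implies $x\le D/3$. With probability at least $1-\delta$, every observation is good. In that case
\[
|Q(S_t,T_t)-a(S_t)b(T_t)|\le\varepsilon_0\min\{a(S_t),b(T_t)\}
\]
for all $\bbeta$ and $t$. Integration and Proposition~\ref{prop:svm} give $|\tilde L-L|\le\varepsilon_0G\le(\varepsilon/F)L$. Finally,
\[
L(\tilde\bbeta)\le\frac{\tilde L(\hat\bbeta)}{1-\varepsilon/F}\le\frac{1+\varepsilon/F}{1-\varepsilon/F}\,F\le F+4\varepsilon .
\]
This completes the proof of Theorem~\ref{thm:bound}. \qed

\subsection*{A.3 Proof of Theorem~\ref{thm:sharp}}

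We work with $\lambda=0$ and prove (c) for every minimizer. This suffices for the following reason. For fixed features, as $\lambda\downarrow0$, both $F$ and $\E\tilde F$ decrease to their unpenalized values. Moreover, for each of the finitely many possible samples $\mathcal D_B$, the solution $\tilde\bbeta$ converges to the minimizer of $\tilde U_B$ of smallest norm.

\paragraph{The construction.}
Let $J_0=\lfloor(1-\phi)\min(d,n_+)/2\rfloor$, which is of order $d$ by \eqref{eq:regime}. Fix integers $1\le k\le J\le J_0$ and a number $\kappa\in(0,1]$. Choose $H\subset I_+$ of size $\lceil\phi n_+\rceil$, and put $h=a(H)$, so that $h\to\phi$. Divide $I_+\setminus H$ into $J$ \emph{cells} whose sizes differ by at most one. Every cell $A$ satisfies $(1-h)/(2J)\le a(A)\le2/J$. Choose $k$ members of $I_-$ as \emph{outliers}, and call the rest of $I_-$ the \emph{bulk}. The \emph{groups} are $H$, the cells, the individual outliers and the bulk. Define
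\[
\alpha_{ij}=\begin{cases}1,&i\in H,\\ \kappa,&i\notin H\text{ and $j$ is an outlier},\\0,&\text{otherwise},\end{cases}
\qquad m=\av\alpha=h+\frac{\kappa(1-h)k}{n_-}.
\]
In every use below, $k/n_-\to0$, so that $m\ge\phi$ and $m\to\phi$.

Consider the score vectors $f\in\R^n$ that are constant on each group, vanish on $H$, and satisfy $\av{\alpha_{ij}(f_i-f_j)}=0$. They form a linear space of dimension at most $J+k+1\le d$. Let the $\bv_i$ be the rows of an $n\times d$ matrix whose columns span this space. The attainable arrays $z$ are then exactly those of the form $z_{ij}=g_j-g_i$, with $g$ constant on groups and $\av{\alpha z}=m$.

For unions of groups $S\subseteq I_+$ and $T\subseteq I_-$, set
\[
\Gamma(S,T)=\av{\alpha_{ij}\{\one_S(i)+\one_T(j)-1\}}\le a(S)b(T).
\]
If $\Gamma(S,T)>0$, the array $z_{ij}=m\{\one_S(i)+\one_T(j)-1\}/\Gamma(S,T)$ is attainable, and it is positive only on $S\times T$. Hence
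\begin{align}\label{eq:test}
F\le\frac{m\,a(S)b(T)}{\Gamma(S,T)},\qquad\tilde F\le\frac{m\,Q(S,T)}{\Gamma(S,T)} .
\end{align}
Since $\Gamma(H,I_-)=h$, we have $F\le m$. Since $U_n\ge\av{\alpha z}=m$ for all $\bbeta$, it follows that $F=m$. For an outlier $j$ and $S\supseteq H$, direct calculation gives
\begin{align}\label{eq:gain}
n_-\Gamma(S,\{j\})=\omega-\kappa k\{1-a(S)\},\qquad\omega:=h+\kappa(1-h).
\end{align}
Write $Y_j(S)=BQ(S,\{j\})$. Let $S^j$ be the union of $H$ and all cells that contain no sampled partner of $j$. If $j$ has $N_j$ distinct partners, then
\begin{align}\label{eq:hide}
Q(S^j,\{j\})=Q(H,\{j\}),\qquad1-a(S^j)\le2N_j/J .
\end{align}

\paragraph{Proof of (a).}
Take $k=\kappa=1$ and $J=J_0$. For a blind design, let $Q(S,T)$ be the total weight of $S\times T$. Then \eqref{eq:test}--\eqref{eq:hide} remain valid and give
\[
\tilde F\le\frac{m\,n_-Q(H,\{j\})}{a(S^j)} .
\]
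Permute the features uniformly at random within each class, independently of the design. Averaging over both sources of randomness, we have $\E\{n_-Q(H,\{j\})\}=h$ and $\E N_j\le D$. Since $\tilde F\le1$, Markov's inequality gives, for $\eta\in(0,1)$,
\[
\E\tilde F\le\frac{mh}{1-\eta}+\frac{2D}{J\eta}.
\]
For $\eta=\sqrt{D/J}$, the right side tends to $\phi^2$. Some fixed permutation gives an expectation no larger than this average.

\paragraph{Proof of (b).}
Use the same parameters, and let $S$ be the union of $H$ and the cells $A$ with $Y_j(A)<Da(A)$. Put $Z=\sum_A[Da(A)-Y_j(A)]_+$, where the sum is over all cells. Then $Y_j(S)=Da(S)+\{Y_j(H)-Dh\}-Z$. Since $h\le a(S)\le1$, \eqref{eq:test} and \eqref{eq:gain} yield
\[
\tilde F\le\frac{mY_j(S)}{Da(S)}\le m\Bigl\{1+\frac{|Y_j(H)-Dh|}{Dh}-\frac ZD\Bigr\}.
\]
A centered binomial variable $X$ with variance $s^2$ satisfies $\E X^4\le3s^4+s^2$. By H\"older's inequality,
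\[
\E[-X]_+=\frac12\E|X|\ge\frac{s^3}{2\sqrt{3s^4+s^2}}\ge\frac14\min(s^2,s).
\]
For each of the $J$ cells, the variance of $Y_j(A)$ is of order $D/J$. Hence $\E Z/D$ is at least a constant multiple of $\min\{1,\sqrt{d/D}\}$. On the other hand, $\E|Y_j(H)-Dh|/(Dh)\le(Dh)^{-1/2}$, which is of smaller order because $d,D\to\infty$. This proves (b).

\paragraph{Proof of (c).}
Take $k=1$ and $J=\min(J_0,\lfloor D^2\rfloor)$, so that $D/J\to0$. Fix $\kappa>0$ so small that $\omega_0=\phi+\kappa(1-\phi)$ satisfies $\phi/\omega_0>1-\eta$. By Chernoff's bound, with probability tending to one,
\[
Y_j(H)=\{1+o(1)\}Dh,\qquad N_j\le2D,\qquad Q(A,\text{bulk})\ge\{1-o(1)\}a(A)\ \text{ for all groups }A\subseteq I_+ .
\]
For the last statement, note that there are at most $D^2+1$ such groups and that each corresponding count has mean at least $D/2$. We work on this event.

Let $\theta^*$ be the minimum of $Q(S,T)/\Gamma(S,T)$ over unions of groups with $\Gamma(S,T)>0$. The choice $(S^j,\{j\})$ shows that $\theta^*\le\phi/\omega_0+o(1)$, which is bounded away from one. By \eqref{eq:level}, every $\bbeta$ satisfies $\int\Gamma(S_t,T_t)\,dt=\av{\alpha z}=m$, so that
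\[
\tilde U_B(\bbeta)-\theta^*m=\int\{Q(S_t,T_t)-\theta^*\Gamma(S_t,T_t)\}\,dt .
\]
The integrand is nonnegative, and $\tilde F\le\theta^*m$ by \eqref{eq:test}. The level sets of any minimizer therefore satisfy $Q=\theta^*\Gamma$ for almost every $t$.

Consider such a pair $(S,T)$ with $\Gamma>0$. The set $T$ cannot contain the bulk, since otherwise $Q\ge\{1-o(1)\}a(S)\ge\{1-o(1)\}\Gamma$. It is also nonempty, so $T=\{j\}$. Next, $S\supseteq H$, since otherwise $\Gamma\le1/n_--h<0$. In particular, $Q>0$. Finally, $S\supseteq S^j$, since adding a cell with no partner of $j$ would increase $\Gamma$ without changing $Q$, contrary to the definition of $\theta^*$. By \eqref{eq:gain} and \eqref{eq:hide},
\[
a(S)b(T)\ge\frac{1-4D/J}{n_-}\ge\frac{1-4D/J}{\omega}\,\Gamma(S,T).
\]
The inequality between the outer terms is trivial when $\Gamma\le0$. Integrating it gives $U_n(\tilde\bbeta)\ge(1-4D/J)m/\omega$, and this lower bound tends to $\phi/\omega_0>1-\eta$. \qed

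\subsection*{A.4 Proof of Theorem~\ref{thm:phase}}

\paragraph{Lower bound in (a).}
There is nothing to prove if $c\phi\le1$. Otherwise $D\to\infty$, and we fix $0<\theta<\ell<\ell_c(\phi)$. The conditions of Lemma~\ref{lem:square} eventually hold for all problems with $F\ge\phi$. Since $\Psi(\ell,F)\ge\Psi(\ell,\phi)>1/c$, we have $de^{-D\Psi(\ell,F)}\to0$ uniformly over these problems. Thus $\liminf W(\phi)\ge\theta\phi$, and we let $\theta\uparrow\ell_c(\phi)$. The lemma also gives $\Prob(\tilde F=0)\le1/D+4\E\sigma\to0$.

\paragraph{Upper bound in (a).}
Use the construction of A.3 with $\kappa=1$, $J=J_0$ and $k=\lfloor J/\log^3d\rfloor=d^{1-o(1)}$. Since $D=O(\log d)$, the probability that some outlier occurs in at least $\log^2d$ draws is at most $k(eD/\log^2d)^{\log^2d}\to0$. Outside this event, \eqref{eq:test}--\eqref{eq:hide} give
\begin{align}\label{eq:min}
\tilde F\le\frac{m}{1-2/\log d}\ \min_{j\text{ outlier}}\frac{Y_j(H)}D .
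\end{align}
Fix $\ell\in(\ell_c(\phi),\phi)$, so that $c\,\Psi(\ell,\phi)<1$, and let $r=\lfloor D\ell\rfloor$. Each $Y_j(H)$ is binomial with parameters $B$ and $h/n_-$. Both $r^2/B$ and $B(h/n_-)^2$ are at most $D/n_-\to0$. The binomial formula and Stirling's formula therefore give
\[
\Prob\{Y_j(H)=r\}=\{1+o(1)\}\,e^{-Dh}\frac{(Dh)^r}{r!}\ge d^{-c\Psi(\ell,\phi)-o(1)} .
\]
The $Y_j(H)$ are coordinates of a multinomial vector and hence are negatively associated \citep{joag}. In particular, the probability that all of them exceed $r$ is at most the product of the individual probabilities. This product is at most $\exp\{-k\,d^{-c\Psi(\ell,\phi)-o(1)}\}\to0$. By \eqref{eq:min}, $\tilde F\le\phi\ell+o(1)$ with probability tending to one. Since $\tilde F\le1$, we obtain $\limsup W(\phi)\le\phi\ell$, and we let $\ell\downarrow\ell_c(\phi)$. If $c\phi<1$, the same argument applies with $r=0$ and shows that $\Prob(\tilde F=0)\to1$.

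\paragraph{Proof of (b) and (c).}
Part (b) follows from \eqref{eq:square} and Theorem~\ref{thm:sharp}(a). For (c), the construction with $k=1$ and \eqref{eq:bias} show that $\limsup W(\phi)\le\phi$ for any $B$. If $D/d\to\infty$, then \eqref{eq:linear} gives $W(\phi)\to\phi$. Otherwise, $D/d$ has a finite limit along some subsequence. If this limit is zero, Theorem~\ref{thm:sharp}(a) gives $\limsup W(\phi)\le\phi^2<\phi$ along the subsequence. If it is positive, Theorem~\ref{thm:sharp}(b) gives $\limsup W(\phi)<\phi$ along the subsequence. \qed

\end{document}
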